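\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[margin=1.25in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Uniform Approximation of Deep Networks\\ by Sampling Their Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barron and Klusowski showed that sampling the paths of a deep ramp network gives a sparse network with small mean squared error. Their bound is a sum of subnetwork variations over the layers. Can a sampled network be accurate at every input simultaneously? We show that it can, and that the errors of the layers do not add up. Let each unit sample its incoming links independently, without reference to data. With at most $4M$ weights kept per layer, the error is of order $V^*\sqrt{V/M}$ uniformly on the input cube. Here $V$ is the total path variation, and $V^*$ collects only one layer's worth of subnetwork variations. The constant is absolute and there are no logarithmic factors. For networks of width $d$ and any depth $L$, order $d/\epsilon^2$ weights per layer give uniform error $\epsilon V$, where the earlier bound requires up to $L^2d/\epsilon^2$ for the same root mean square error. A lower bound shows that the resulting total of $Ld/\epsilon^2$ weights is the optimal order for sign-preserving pruning when $2\le L\le \epsilon^{-2}\le d$. The analysis rests on a Bernstein inequality for sampled networks in which the depth does not appear.
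\end{abstract}

\section{Introduction}\label{sec:intro}

Trained networks often tolerate the removal of most of their weights. Theoretical accounts of this usually control the error on a data set or on average over an input distribution \cite{Arora,Baykal,BK18,Theisen}. Such a guarantee leaves open how the pruned network behaves when the distribution shifts, or when an input is chosen after inspecting the pruned weights.

The construction of Barron and Klusowski \cite{BK18} suggests that more could be true. They normalize the products of absolute weights along paths by their total $V$, which gives a Markov distribution on paths. They then draw $M$ paths and form the network of empirical transition frequencies. It has at most $M$ weights per layer, and for any input distribution $P$ its $\mathbb{L}^2(P)$ error is on average at most
\begin{equation}\label{eq:BK}
L\overline V\sqrt{V/M}.
\end{equation}
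Here $L\overline V$ is the sum of the subnetwork variations over all layers except the input layer. The sampling makes no use of $P$, although the outcomes which satisfy the bound may depend on it. We ask whether one outcome can serve for every $P$, that is, in the supremum norm, and which subnetwork variations then govern the error.

We find that uniform accuracy has one price: the input layer must be counted among the layers. On the other hand, the sum over layers can be dispensed with. Each layer carries path probability one, and it is enough to sum the subnetwork variations of the least probable units, wherever they lie, until their probabilities total one. Up to a constant, this is the quantity we call the \emph{peak variation}. The sampling scheme is that of \cite{BK18}, except that the number of draws at each unit is prescribed instead of random.

With a suitable prescription, a network of width $d$ keeps on average $O(1/\epsilon^2)$ links per unit and changes by at most $\epsilon V$ anywhere on the cube. This holds even if the depth is exponential in the width, so that some layers are almost sure to be sampled badly. We know of no earlier uniform guarantee for pruning the weights of a deep network in which the budget per layer is independent of the depth.

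The obstacle is the one identified in \cite{BK18}. A nonlinearity turns sampling noise into bias, and biases need not cancel across layers. Uniformity adds a second obstacle, since the activation pattern of the sampled network changes with the input. We dominate the error by a recursion that covers all activation patterns at once and is subadditive in the sampling noise. A strongly convex potential then shows that averaging removes dispersion from the error faster than sampling can amplify it.

Sections \ref{sec:nets} and \ref{sec:var} fix the notation and define the peak variation. Section \ref{sec:construct} describes the sampling. The results are stated in Section \ref{sec:main} and the central one is proved in Section \ref{sec:proof}. Section \ref{sec:discussion} compares them with related work, including graph sparsification. Section \ref{sec:examples} gives examples and Section \ref{sec:optimal} gives the lower bound. One supporting proof is in the appendix.

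\section{Deep Networks and Their Prunings}\label{sec:nets}

As in \cite{BK18}, layers are numbered from the output. The units form disjoint sets $\calU_0,\dots,\calU_L$ of sizes $d_0,\dots,d_L$, with outputs $\calU_0$, inputs $\calU_L$, and $d_{in}=d_L$. For $x\in[-1,1]^{d_{in}}$ the units compute
$$
f_i(x)=x_i\quad(i\in\calU_L),\qquad
f_j(x)=\phi_j\Big(\sum_{k\in\calU_{\ell}}w_{jk}f_k(x)\Big)\quad(j\in\calU_{\ell-1}).
$$
The weights $w_{jk}$ are real and form the $d_{\ell-1}\times d_\ell$ matrix $W_\ell$. The vector of outputs is $f(W,x)$. Throughout, \emph{each activation $\phi_j$ is nondecreasing and $1$-Lipschitz, with $\phi_j(0)=0$}. A \emph{ramp network} uses $\phi(u)=u_+=\max\{u,0\}$ at the hidden units and the identity at the outputs. Offsets can be supplied by an input held constant.

A \emph{pruning} of $W$ is a set of weights $\widetilde w_{jk}=c_{jk}w_{jk}$ with all $c_{jk}\ge0$. Thus links may be removed or rescaled, but none is created and no sign is changed. Its error is
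$$
\mathrm{err}(\widetilde W)=\sup_{x\in[-1,1]^{d_{in}}}\|f(W,x)-f(\widetilde W,x)\|_1 .
$$
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\begin{remark}
Offsets need not be counted among the weights. If $\phi_j(0)\neq0$, the centered values $f_j(x)-f_j(0)$ form a network with activations $u\mapsto\phi_j(b_j+u)-\phi_j(b_j)$, where $b_j=\sum_kw_{jk}f_k(0)$. Our upper bounds apply to it. In the original coordinates, this amounts to adding $\sum_k(w_{jk}-\widetilde w_{jk})f_k(0)$ to the offset of unit $j$ after pruning.
\end{remark}

\section{Subnetwork Variations and the Peak Variation}\label{sec:var}

We first recall the representation from \cite{BK18}. Give each path the product of its absolute weights. Let $V_j^{in}$ be the total over paths joining $j$ to an input, and $V_j^{out}$ the total over paths joining an output to $j$. An empty path counts as $1$. For every $\ell$, the \emph{variation} of the network is
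$$
V=\sum_{j\in\calU_\ell}V_j^{out}V_j^{in},
$$
the entrywise $\ell^1$ norm of $|W_1||W_2|\cdots|W_L|$. We assume $V>0$ and discard units with $V_j^{out}V_j^{in}=0$, which have no effect on the output. Put
$$
a_j=\frac{V_j^{out}V_j^{in}}{V},\qquad a_{k|j}=\frac{|w_{jk}|V_k^{in}}{V_j^{in}},\qquad \varsigma_{jk}=\mathrm{sgn}(w_{jk}).
$$
Sums over links run over those with $w_{jk}\ne0$. The $a_j$ and $a_{k|j}$ are the marginals and transitions of a Markov chain running from the outputs to the inputs:
\begin{equation}\label{eq:flow}
\sum_{j\in\calU_\ell}a_j=1,\qquad \sum_ka_{k|j}=1,\qquad \sum_ja_ja_{k|j}=a_k .
\end{equation}
The normalized values $z_j=f_j/V_j^{in}$ satisfy $z_i=x_i$ at the inputs, and elsewhere
\begin{equation}\label{eq:normal}
z_j=\psi_j(u_j),\qquad u_j=\sum_ka_{k|j}\varsigma_{jk}z_k .
\end{equation}
Here $\psi_j(u)=\phi_j(V_j^{in}u)/V_j^{in}$ is again nondecreasing, $1$-Lipschitz, and zero at zero. In particular $|z_j|\le1$.

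The \emph{canonical subnetwork variation} at a unit, and its total over a layer, are
$$
V_j=\sqrt{V_j^{out}V_j^{in}}=\sqrt{Va_j},\qquad S_\ell=\sum_{j\in\calU_\ell}V_j .
$$
With the optimal interlayer scaling, the factor $L\overline V$ in \eqref{eq:BK} is $S_0+\dots+S_{L-1}$. (We keep the signs on the links, whereas \cite{BK18} doubles the units. This changes each $S_\ell$ by a factor of at most $\sqrt2$.)

\begin{definition}
The \emph{peak variation} of the network is
$$
V^*=\inf_{\theta>0}\Big\{\frac V\theta+\sum_{j:\,V_j<\theta}V_j\Big\},
$$
where the sum is over the units of all layers, inputs included.
\end{definition}

Units at or above the threshold are charged $V/\theta$ in total, however many layers they occupy. We have
\begin{equation}\label{eq:peak}
\max_{0\le\ell\le L}S_\ell\;\le\;V^*\;\le\;\min\Big\{\sum_{\ell=0}^LS_\ell,\ \sqrt{V/\min\nolimits_ja_j}\Big\}.
\end{equation}
For the lower bound, note that within one layer the units with $V_j\ge\theta$ contribute at most $\sum_jV_j^2/\theta=V/\theta$. For the upper bounds, let $\theta\to\infty$ or take $\theta=\min_jV_j$.

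\section{Constructing the Sparse Approximants}\label{sec:construct}

Assign a positive integer $K_j$ to each non-input unit. Unit $j$ draws $K_j$ indices from the distribution $(a_{k|j})_k$, and all draws in the network are independent. Let $\tilde a_{k|j}$ be the fraction of its draws equal to $k$, and set
\begin{equation}\label{eq:sample}
\widetilde w_{jk}=w_{jk}\,\tilde a_{k|j}/a_{k|j}.
\end{equation}
This is a pruning in which unit $j$ has at most $K_j$ incoming links. It preserves every $V_j^{in}$, and hence $V$. In \cite{BK18}, $K_j$ is instead the number of sampled paths through $j$, which has mean $Ma_j$.

The normalized values $\tilde z_j$ and $\tilde u_j$ of the sampled network satisfy \eqref{eq:normal} with $\tilde a_{k|j}$ in place of $a_{k|j}$. So $|\tilde z_j|\le1$, and
\begin{equation}\label{eq:errnormal}
\|f(W,x)-f(\widetilde W,x)\|_1=V\sum_{j\in\calU_0}a_j|\tilde z_j(x)-z_j(x)|\le2V.
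\end{equation}
Define the sampled marginals by $\tilde a_j=a_j$ on $\calU_0$ and $\tilde a_k=\sum_j\tilde a_j\tilde a_{k|j}$. Since different layers are sampled independently, $\E\tilde a_k=a_k$.

\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
For every network and every integer $M\ge1$, there is a pruning $\widetilde W$ with variation at most $V$, with at most $4M$ nonzero entries in each weight matrix, and with
$$
\sup_{x\in[-1,1]^{d_{in}}}\|f(W,x)-f(\widetilde W,x)\|_1\le C\,\frac{V^*\sqrt V}{\sqrt M}.
$$
\end{theorem}

This follows from a finer statement, which allows the draws to be allocated in other ways.

\begin{theorem}\label{thm:refined}
Let $M>0$, and suppose that $K_j\ge\max\{4,Ma_j\}$ for every non-input unit $j$. Then for every real $K>0$, the sampled network \eqref{eq:sample} satisfies
\begin{equation}\label{eq:refined}
\E\,\mathrm{err}(\widetilde W)\le CV\bigg[\frac1{\sqrt K}+\sum_{j\notin\calU_L:\,K_j<K}\frac{a_j}{\sqrt{K_j}}+\sum_{i\in\calU_L}\sqrt{\frac{a_i}{M}}\,\bigg].
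\end{equation}
\end{theorem}

The first term accounts for all units with at least $K$ draws, in all layers together. The second charges the remaining units one by one. The third is the cost of the supremum over $x$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Sample with $K_j=\max\{4,\lceil Ma_j\rceil\}$. Then silence each non-input unit with $a_j<1/M$ by removing its incoming links. Every other non-input unit has $K_j\le4Ma_j$, so each matrix retains at most $4M$ entries. The variation does not increase, and the error is at most $2V$.

Fix $\theta>0$ and put $K=M\theta^2/V$, so that $V/\sqrt K=(V/\theta)\sqrt{V/M}$. We claim that the expected error is at most
$$
C\sqrt{V/M}\,\Big(\frac V\theta+\sum_{j:\,V_j<\theta}V_j\Big).
$$
If $K<1$, this follows from the bound $2V$. Suppose $K\ge1$. A unit with $K_j<K$ has $V_j<\theta$ and $Va_j/\sqrt{K_j}\le V_j\sqrt{V/M}$. The last term of \eqref{eq:refined} contributes $CS_L\sqrt{V/M}$, and $S_L\le V^*$ by \eqref{eq:peak}. This proves the claim before silencing.

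Let $\hat z_j$ be the normalized values after silencing. Then
$$
|\hat z_j-\tilde z_j|\le\ind\{a_j<1/M\}+\sum_k\tilde a_{k|j}|\hat z_k-\tilde z_k|.
$$
Multiplying by $\tilde a_j$ and summing shows that silencing adds at most $V\sum_{j:a_j<1/M}\tilde a_j$ to the error. Each unit in this sum has $V_j<\theta$ and $V\E\tilde a_j=Va_j\le V_j\sqrt{V/M}$. The claim follows. Finally, take the infimum over $\theta$ and choose an outcome whose error is at most the mean.
\end{proof}

Giving every unit at least $K$ draws removes the middle term of \eqref{eq:refined}.

\begin{corollary}\label{cor:width}
For every network and every $0<\epsilon\le1$, there is a pruning with $\mathrm{err}(\widetilde W)\le\epsilon V$ in which each $\widetilde W_\ell$ has at most $C(d_{\ell-1}+d_{in})/\epsilon^2$ nonzero entries.
\end{corollary}

\begin{proof}
For an integer $K\ge4$, take $M=Kd_{in}$ and $K_j=\max\{K,\lceil Ma_j\rceil\}$. Since $K_j\le K+Ma_j$, the matrix $\widetilde W_\ell$ has at most $K(d_{\ell-1}+d_{in})$ nonzero entries. Since $\sum_i\sqrt{a_i}\le\sqrt{d_{in}}$, the right side of \eqref{eq:refined} is at most $2CV/\sqrt K$. Take $K$ of order $1/\epsilon^2$.
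\end{proof}

\section{Proof of Theorem \ref{thm:refined}}\label{sec:proof}

Call a nonrandom array $\eta=(\eta_{jk})$ indexed by the links a \emph{noise field} if $\sum_ka_{k|j}\eta_{jk}=0$ for every non-input unit $j$. Its local variances and its \emph{energy} are
$$
\sigma_j^2(\eta)=\sum_ka_{k|j}\eta_{jk}^2,\qquad \calE(\eta)=\sum_{j\notin\calU_L}a_j\sigma_j^2(\eta).
$$
An input $x$ determines the noise field
$$
\eta^x_{jk}=\varsigma_{jk}z_k(x)-u_j(x),
$$
which is the deviation seen by unit $j$ when it draws $k$. It satisfies $|\eta^x_{jk}|\le2$ and $\sigma_j^2(\eta^x)\le1$, and $\eta^0=0$.

The first lemma bounds the energy, summed over all layers, in terms of the inputs alone. Telescoping of this kind also appears in \cite{APPSV,Shamir}.

\begin{lemma}\label{lem:energy}
For all $x,x'$ in the cube, $\calE(\eta^x-\eta^{x'})\le\sum_{i\in\calU_L}a_i(x_i-x_i')^2$. In particular $\calE(\eta^x)\le1$.
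\end{lemma}

\begin{proof}
Let $\delta_j=z_j(x)-z_j(x')$. Since $\psi_j$ is $1$-Lipschitz,
$$
\sigma_j^2(\eta^x-\eta^{x'})=\sum_ka_{k|j}\delta_k^2-\big(u_j(x)-u_j(x')\big)^2\le\sum_ka_{k|j}\delta_k^2-\delta_j^2 .
$$
Multiply by $a_j$ and sum. By \eqref{eq:flow} the sum telescopes across the layers.
\end{proof}

Next we bound the error by a quantity that does not involve the activations. Let $\chi(t)=\min\{2,t_+\}$. Given a noise field $\eta$, define random vectors $R_j=(R_j^+,R_j^-)\in[0,2]^2$ by $R_i=0$ at the inputs and
$$
R_j^{\omega}=\chi\Big(\sum_k\tilde a_{k|j}\big(R_k^{\omega\varsigma_{jk}}+\omega\eta_{jk}\big)\Big),\qquad\omega=\pm1 .
$$
Set $R(\eta)=\sum_{j\in\calU_0}a_j|R_j|$, where $|\cdot|$ is the Euclidean norm.

\begin{lemma}\label{lem:envelope}
For every outcome of the sampling, every $x$, and all noise fields $\eta,\eta'$,
$$
\|f(W,x)-f(\widetilde W,x)\|_1\le V R(\eta^x),\qquad R(\eta+\eta')\le R(\eta)+R(\eta').
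$$
\end{lemma}

\begin{proof}
We have $\tilde u_j-u_j=\sum_k\tilde a_{k|j}\big(\varsigma_{jk}(\tilde z_k-z_k)+\eta^x_{jk}\big)$. Because $\psi_j$ is nondecreasing and $1$-Lipschitz, and $|\tilde z_j-z_j|\le2$,
$$
\omega(\tilde z_j-z_j)\le\chi\big(\omega(\tilde u_j-u_j)\big).
$$
As $\chi$ is nondecreasing, induction from the inputs gives $\omega(\tilde z_j-z_j)\le R_j^\omega(\eta^x)$ for both signs. The first claim now follows from \eqref{eq:errnormal}.

The function $\chi$ is also subadditive. The same induction therefore gives $0\le R_j^\omega(\eta+\eta')\le R_j^\omega(\eta)+R_j^\omega(\eta')$, which implies the second claim.
\end{proof}

The main step is an exponential moment bound for $R(\eta)$. Put $\lambda_*=2^{-11}$.

\begin{lemma}\label{lem:bernstein}
Suppose $K_j\ge\max\{4,Ma_j\}$ for all non-input $j$, and let $1/K\le\lambda\le\lambda_*$. Let $\eta$ be a noise field with $|\eta_{jk}|\le4$, and let $B=\{j:K_j<K,\ \sigma_j(\eta)>0\}$. Then
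$$
\frac1{\lambda M}\log\E e^{\lambda MR(\eta)}\le\frac1{\lambda K}+1450\,\lambda\,\calE(\eta)+\sum_{j\in B}\frac{a_j}{\lambda K_j}.
$$
\end{lemma}

\begin{proof}
Let $\beta=1/(\lambda K)$, and for $r\in\mathbb R^2$ define
$$
G(r)=\sqrt{\beta^2+|r|^2},\qquad F(r)=G(r)+|r|^2 .
$$
The function $G$ is convex and $1$-Lipschitz, and its Hessian is at most $\beta^{-1}I$. We follow the potential $\Phi_\ell=\sum_{j\in\calU_\ell}a_jF(R_j)$ through the layers. It starts at $\Phi_L=\beta$ and ends at $\Phi_0\ge R(\eta)$.

Fix $j\in\calU_\ell$ with $\ell<L$. Condition on the draws of the units in layers $\ell+1,\dots,L-1$, which determine $R_k$ for $k\in\calU_{\ell+1}$. Expectations are conditional until the last paragraph. For $k$ drawn from $(a_{k|j})_k$, set
$$
X=\big(R_k^{\varsigma_{jk}},R_k^{-\varsigma_{jk}}\big),\qquad Z=(\eta_{jk},-\eta_{jk}),\qquad Y=X+Z .
$$
Write $n=K_j$, and let bars denote averages over the $n$ draws of unit $j$. The vector $R_j$ is obtained by applying $\chi$ to the coordinates of $\bar Y$, so $F(R_j)\le F(\bar Y)$. Also $\E F(X)=\sum_ka_{k|j}F(R_k)$. Put
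$$
\mu=\E X=\E Y,\qquad \tau^2=\E|X-\mu|^2,\qquad \sigma=\sigma_j(\eta),\qquad \nu^2=\E|Y-\mu|^2\le2\tau^2+4\sigma^2 .
$$

\emph{The mean of $F(\bar Y)$.} Since $n\ge4$,
\begin{equation}\label{eq:gain}
\E|\bar Y|^2=\E|X|^2-\tau^2+\frac{\nu^2}{n}\le\E|X|^2-\frac{\tau^2}2+\frac{4\sigma^2}n .
\end{equation}
If $n\ge K$, then $4\sigma^2/n\le4\lambda\sigma^2$, and Taylor's theorem and Jensen's inequality give
$$
\E G(\bar Y)\le G(\mu)+\frac{\nu^2}{2\beta n}\le\E G(X)+\lambda\tau^2+2\lambda\sigma^2 .
$$
If $n<K$, then either $j\in B$ or $\sigma=0$. As $\sigma^2\le16$, we have $4\sigma^2/n\le\ind\{j\in B\}/(2\lambda n)$. By the Lipschitz property and convexity of $G$,
$$
\E G(\bar Y)\le\E G(\bar X)+\E|\bar Z|\le\E G(X)+\sqrt{\frac{2\sigma^2}n}\le\E G(X)+\lambda\sigma^2+\frac{\ind\{j\in B\}}{2\lambda n}.
$$
In both cases, adding \eqref{eq:gain} gives
\begin{equation}\label{eq:mean}
\E F(\bar Y)\le\E F(X)-\Big(\frac12-\lambda\Big)\tau^2+6\lambda\sigma^2+\frac{\ind\{j\in B\}}{\lambda n}.
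\end{equation}

\emph{The fluctuation of $F(\bar Y)$.} We use Yurinskii's martingale method (see \cite[Section 6.3]{LT}). We have $|Y|\le6\sqrt2<9$, and $F$ is $19$-Lipschitz on the ball of radius $9$. Reveal the draws $Y_1,\dots,Y_n$ in order, and let $\xi_1,\dots,\xi_n$ be the resulting martingale differences of $F(\bar Y)$. Given the earlier draws, $\xi_m=g(Y_m)-\E g(Y)$ for a function $g$ which is $(19/n)$-Lipschitz on that ball. Hence $|\xi_m|\le342/n$, and the conditional variance of $\xi_m$ is at most $\E(g(Y)-g(\mu))^2\le361\nu^2/n^2$.

Let $t=\lambda Ma_j$. Then $t\le\lambda n$, so $|t\xi_m|\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
\begin{equation}\label{eq:fluct}
\frac1t\log\E e^{t(F(\bar Y)-\E F(\bar Y))}\le\frac{361\,t\nu^2}{n}\le\lambda\,(722\tau^2+1444\sigma^2).
\end{equation}

\emph{Combining the two.} Add \eqref{eq:mean} and \eqref{eq:fluct}. The coefficient of $\tau^2$ is $723\lambda-1/2$, which is negative. Thus the dispersion of the errors inherited from the inner layers drops out, leaving
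$$
\frac1{\lambda Ma_j}\log\E e^{\lambda Ma_jF(R_j)}\le\sum_ka_{k|j}F(R_k)+1450\lambda\sigma_j^2(\eta)+\frac{\ind\{j\in B\}}{\lambda K_j}.
$$

The units of $\calU_\ell$ draw independently of one another. So by \eqref{eq:flow}, the conditional expectation of $e^{\lambda M\Phi_\ell}$ is at most
$$
\exp\bigg\{\lambda M\Big[\Phi_{\ell+1}+\sum_{j\in\calU_\ell}a_j\Big(1450\lambda\sigma_j^2(\eta)+\frac{\ind\{j\in B\}}{\lambda K_j}\Big)\Big]\bigg\}.
$$
The sum over $j$ is nonrandom. Applying this for $\ell=0,1,\dots,L-1$ proves the lemma.
\end{proof}

We will use the lemma through the usual bound on a maximum. Let $\mathcal H$ be a finite family of noise fields, each bounded by $4$, of energy at most $\rho^2$, and with $\eta_{jk}=0$ for $j$ outside a common set $A$. Jensen's inequality gives $\exp\{\lambda M\,\E\max_\eta R(\eta)\}\le\sum_\eta\E e^{\lambda MR(\eta)}$, and so
\begin{equation}\label{eq:max}
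\E\max_{\eta\in\mathcal H}R(\eta)\le\frac{\log|\mathcal H|}{\lambda M}+\frac1{\lambda K}+1450\lambda\rho^2+\sum_{j\in A:\,K_j<K}\frac{a_j}{\lambda K_j}.
\end{equation}

It remains to take the supremum over $x$, which we do by chaining. At each stage we refine the input and also admit the noise of more units. Admitting a unit only at the scale suited to its number of draws avoids a logarithmic loss.

By \eqref{eq:errnormal} we may assume $K\ge\lambda_*^{-2}$. Let $\lambda_r=2^r/\sqrt K$ for $r=0,\dots,m$, where $m$ is the largest integer with $\lambda_m\le\lambda_*$. Each $\lambda_r$ is admissible in Lemma \ref{lem:bernstein}, and $\lambda_m>\lambda_*/2$.

For an input $i$, put $t_{i,r}=\lambda_r\sqrt{Ma_i}$. Let $x^{(r)}$ be obtained by rounding each $x_i$ toward zero to a multiple of $1/t_{i,r}$. The grids are nested, so $x^{(r)}$ determines $x^{(r-1)}$. Their $i$th coordinates differ by at most $1/t_{i,r}$, and both vanish if $t_{i,r}<1$. The logarithm of the number of possible vectors $x^{(r)}$ is at most
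$$
H_r=\sum_{i:\,t_{i,r}\ge1}\log(3t_{i,r}).
$$

Let $A_r=\{j:\lambda_r^2K_j\ge1\}$ for $r<m$, and let $A_m$ consist of all non-input units. These sets increase, and $A_0$ contains every unit with $K_j\ge K$. Define
$$
\Delta^{x,r}_{jk}=\eta^{x^{(r)}}_{jk}\ind\{j\in A_r\}-\eta^{x^{(r-1)}}_{jk}\ind\{j\in A_{r-1}\},
$$
with the second term omitted when $r=0$. Then $\Delta^{x,r}$ is a noise field bounded by $4$, it vanishes for $j\notin A_r$, and it depends on $x$ only through $x^{(r)}$. By Lemma \ref{lem:energy}, and since $\sigma_j^2(\eta^{x^{(r)}})\le1$, its energy is at most $\rho_r^2$, where
$$
\rho_0^2=1,\qquad\rho_r^2=\sum_{i:\,t_{i,r}\ge1}\frac{a_i}{t_{i,r}^2}+\sum_{j\in A_r\setminus A_{r-1}}a_j\quad(r\ge1).
$$
Moreover $\sum_r\Delta^{x,r}=\eta^{x^{(m)}}$. Subadditivity of $R$ and \eqref{eq:max} now yield
\begin{equation}\label{eq:chain}
\E\sup_xR\big(\eta^{x^{(m)}}\big)\le C\sum_{r=0}^m\bigg[\frac{H_r}{\lambda_rM}+\frac1{\lambda_rK}+\lambda_r\rho_r^2+\sum_{j\in A_r:\,K_j<K}\frac{a_j}{\lambda_rK_j}\bigg].
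\end{equation}
We sort the terms of this sum into three groups.

First, $\lambda_0\rho_0^2+\sum_r1/(\lambda_rK)\le3/\sqrt K$.

Second, the terms belonging to an input $i$ total at most
$$
\sqrt{\frac{a_i}M}\sum_{r:\,t_{i,r}\ge1}\frac{1+\log(3t_{i,r})}{t_{i,r}}\le C\sqrt{\frac{a_i}M},
$$
because $t_{i,r}$ doubles with $r$.

Third, consider a unit $j$ with $K_j<K$, and let $r(j)$ be the first $r$ with $j\in A_r$. Then $\lambda_{r(j)}\ge\lambda_*/(2\sqrt{K_j})$, whether or not $r(j)=m$. If $r(j)\ge1$, then also $\lambda_{r(j)}\le2/\sqrt{K_j}$. So the terms belonging to $j$ total
$$
\ind\{r(j)\ge1\}\,\lambda_{r(j)}a_j+\sum_{r\ge r(j)}\frac{a_j}{\lambda_rK_j}\le C\frac{a_j}{\sqrt{K_j}}.
$$

These three groups give the three terms of \eqref{eq:refined}. By Lemma \ref{lem:envelope}, this proves \eqref{eq:refined} for the supremum over the grid points $x^{(m)}$. Finally, iterating the Lipschitz property in \eqref{eq:normal} gives
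$$
\|f(W,x)-f(W,x^{(m)})\|_1+\|f(\widetilde W,x)-f(\widetilde W,x^{(m)})\|_1\le V\sum_{i\in\calU_L}\frac{a_i+\tilde a_i}{t_{i,m}} .
$$
The right side does not depend on $x$, and its mean is at most $(4/\lambda_*)V\sum_i\sqrt{a_i/M}$. This finishes the proof of Theorem \ref{thm:refined}. \qed

\section{Discussion}\label{sec:discussion}

The closest earlier work is \cite{BK18} and its extension by Theisen et al.\ \cite{Theisen}. The latter treats several outputs and other input norms, and shows that \eqref{eq:BK} is attained by a two-layer example. Both papers bound a mean squared error by a sum over layers. Risk bounds in terms of $V$ alone are given in \cite{BK19}, by a contraction argument which does not produce sparse networks. E and Wojtowytsch \cite{EW} approximate in $\mathbb L^2(P)$ with no condition on the subnetworks, using trees whose size is exponential in $L$. The compression schemes of \cite{Arora,Baykal} have guarantees tied to the data.

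Uniform guarantees are known in other regimes. For a single matrix, independent sampling in the $\ell^\infty\to\ell^1$ norm is analyzed by Gittens and Tropp \cite{GT}. Using such a bound in each layer with tolerance $\epsilon/L$ costs a factor $L^2$ in the number of weights. Wang, Wang and Ziyin \cite{WWZ} compress deep networks with analytic activations uniformly, to a width of order $(\log(1/\epsilon))^{d_{in}}$. This suits a small input dimension and excludes the ramp.

Shamir \cite{Shamir} pays for the variance of sampling at each layer with the squared norm which that layer destroys. This is the idea behind Lemma \ref{lem:energy} and \eqref{eq:gain}. His setting is the sampling of units under Frobenius and operator norm constraints, and the error is measured in mean square on a sample. Passing to exponential moments and then to the supremum requires Lemmas \ref{lem:envelope} and \ref{lem:bernstein}.

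For linear maps, the singular value approximation of Ahmadinejad et al.\ \cite{APPSV} is preserved under products of any length; see \cite{Anand} for recent constructions. Graph sparsifiers can be brought to bear on nonlinear networks as well, through the conservation law \eqref{eq:flow}. We have not seen this connection made, so we record it.

Consider a network with one output $o$ and nonnegative weights. Any single-output network takes this form, with the same $V$, once each unit is given a partner computing its negative by means of the activation $u\mapsto-\phi_j(-u)$. Form the \emph{flow graph}, with an arc $j\to k$ of weight $q_{jk}=a_ja_{k|j}$ for each link, and a return arc $i\to o$ of weight $q_{io}=a_i$ for each input. By \eqref{eq:flow} this graph is Eulerian, meaning that weighted in-degrees equal weighted out-degrees. Put $\calD(z)=\frac12\sum q_{jk}(z_j-z_k)^2$, summed over all arcs. Following Cohen et al.\ \cite{Cohen}, nonnegative Eulerian weights $\tilde q$ on the same arcs form an \emph{$\epsilon$-sparsifier} if, for all vectors $s$ and $z$,
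\begin{equation}\label{eq:euler}
\Big|\sum(\tilde q_{jk}-q_{jk})\,s_j(z_k-z_j)\Big|\le\epsilon\sqrt{\calD(s)\calD(z)} .
\end{equation}

\begin{proposition}\label{prop:euler}
Let $\tilde q$ be an $\epsilon$-sparsifier of the flow graph, with $\epsilon\le1/2$. Then the pruning \eqref{eq:sample} with $\tilde a_{k|j}=\tilde q_{jk}/\sum_{k'}\tilde q_{jk'}$ has $\mathrm{err}(\widetilde W)\le12\epsilon V$.
\end{proposition}

The proof is in the appendix. Peng, Sachdeva, Zhang and Zhao \cite{PSZZ} have recently shown that Eulerian sparsifiers on $N$ vertices exist with $O(N/\epsilon^2)$ arcs, and can be found in nearly linear time with a further factor $\log N$. Through Proposition \ref{prop:euler}, this gives a second route to the total count in Corollary \ref{cor:width}, for the doubled network. That route gives a smaller count when most layers are much narrower than the input. Our theorems do not rely on it, and they differ from it in two respects.

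\begin{enumerate}
\item The size of the pruning in Theorem \ref{thm:main} does not depend on the number of units, which may be arbitrarily large in every layer.
\item Theorem \ref{thm:refined} concerns independent sampling, with probabilities found by one pass in each direction through the absolute weights. No logarithm is lost, although the sampled graph need not satisfy \eqref{eq:euler}.
\end{enumerate}

All errors here are relative to $V$, as in \cite{BK18}. When there is much cancellation, $V$ can be far larger than the range of the network. We have made no attempt to optimize the constants.

\section{Example Peak Variation Calculations}\label{sec:examples}

Each of the following networks has a single output.

\begin{enumerate}[(A)]
\item \textbf{Balanced layers.} Suppose $|W_1|$ is a constant vector, and $|W_2|,\dots,|W_L|$ are multiples of doubly stochastic $d\times d$ matrices, as for circular convolutions. The signs are arbitrary. Every unit but the output has $a_j=1/d$, and \eqref{eq:peak} gives $V^*=\sqrt{dV}$. In contrast, $L\overline V$ is of order $L\sqrt{dV}$ for $L\ge2$. So Theorem \ref{thm:main} improves on \eqref{eq:BK} by a factor of order $L$, in a stronger norm.

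\item \textbf{Unbounded width.} Suppose that in each of layers $1,\dots,L$, the $r$th largest marginal is within constant factors of $r^{-3}$. Taking $\theta=\sqrt VL^{-3/4}$ gives $V^*=O(L^{3/4}\sqrt V)$, whatever the widths and the input dimension.

\item \textbf{An average of the inputs.} Let $L=1$ and $f(W,x)=d^{-1}\sum_{i\le d}x_i$. Then $V=S_0=1$, so \eqref{eq:BK} is free of $d$, whereas $V^*=\sqrt d$. Any function within $\epsilon$ of $f$ on the cube must depend on at least $(1-\epsilon)d$ coordinates. Hence the input layer cannot be left out of a uniform bound.
\end{enumerate}

\section{Optimality}\label{sec:optimal}

Let $T(L,d,\epsilon)$ be the least $T$ with the following property: every single-output ramp network of depth $L$, with at most $d$ units in each layer, has a pruning with at most $T$ nonzero weights in all and with error at most $\epsilon V$.

\begin{theorem}\label{thm:lower}
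If $L\ge2$, $0<\epsilon\le10^{-3}$ and $d\ge\epsilon^{-2}$, then
$$
c\,\min\{L,\epsilon^{-2}\}\,\frac d{\epsilon^2}\;\le\;T(L,d,\epsilon)\;\le\;C\,\frac{Ld}{\epsilon^2}.
$$
\end{theorem}

The condition $d\ge\epsilon^{-2}$ says only that $d/\epsilon^2$ does not exceed the size of a dense matrix. We use Khintchine's inequality in the form $\E|\sum_kr_k\tau_k|\ge\|r\|_2/\sqrt2$, for independent uniform signs $\tau_k$ \cite{Szarek}.

\begin{proof}
The upper bound is Corollary \ref{cor:width}. For the lower bound, put
$$
n=\lfloor(d-2)/4\rfloor\ge d/5,\qquad D=\min\{L-1,\lfloor10^{-6}\epsilon^{-2}\rfloor\},\qquad N=nD,\qquad\delta=5\epsilon .
$$
Then $1\le D\le n$. Let $\mathcal G$ be a union of $D$ disjoint perfect matchings between two copies of $\{1,\dots,n\}$. Write the input as $x=(s,t,y,h)$ with $s,t,y\in\mathbb R^n$ and $h\in\mathbb R$, and let $\bar y$ be the mean of the coordinates of $y$. We build a network which, on nonnegative inputs, computes
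$$
f(x)=\frac1N\sum_{(i,k)\in\mathcal G}\phi(s_i+t_k+\bar y-2h).
$$
We use the standard device for laying out a shallow network in depth (see, e.g., \cite{VYS}). Each hidden layer has $3n+1$ units which copy the input, and one accumulator. Each matching is assigned its own hidden layer, in which $n$ further units compute its terms. These units feed the next accumulator, or the output, with weight $1/N$. Each accumulator feeds the next one, or the output, with weight $1$. The width is at most $4n+2\le d$, and $V=5$.

Take any pruning with error at most $\epsilon V=\delta$. On nonnegative inputs its copying units and accumulators act linearly. By homogeneity of the ramp, it computes there
$$
g(x)=\frac1N\sum_{e=(i,k)\in\mathcal G}\phi\big(p_es_i+q_et_k+\langle r_e,y\rangle-2b_eh\big),
$$
with $p_e,q_e,b_e\ge0$ and $r_e\in[0,\infty)^n$. It has at least $\sum_e\|r_e\|_0$ nonzero weights, where $\|r_e\|_0$ is the size of the support of $r_e$. Write $m_e=\|r_e\|_1$. We show first that $m_e$ is bounded below for many $e$, and then that $\|r_e\|_2$ is small for many of those.

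\emph{Step 1.} Fix $h=1/2$ and $y=(\gamma,\dots,\gamma)$ with $\gamma\in\{0,1\}$. Regard $f$ and $g$ as multilinear polynomials in $s,t\in\{0,1\}^n$. For $p,q\ge0$ and real $v$, the coefficient of $s_it_k$ in $\phi(ps_i+qt_k+v)$ is
$$
\Gamma(p,q,v)=\phi(p+q+v)-\phi(p+v)-\phi(q+v)+\phi(v)=\big(\min\{p,q,-v,p+q+v\}\big)_+ .
$$
So for $e=(i,k)\in\mathcal G$, the coefficient of $s_it_k$ in $N(g-f)$ is
$$
E_{ik}=\Gamma(p_e,q_e,\gamma m_e-b_e)-(1-\gamma),
$$
and there are no other terms of degree above one. Evaluate $g-f$ at $(s,t)$, $(\ind-s,t)$, $(s,\ind-t)$ and $(\ind-s,\ind-t)$, and add the values with signs $+,-,-,+$. This shows that $|\sum E_{ik}\sigma_i\tau_k|\le4\delta N$ for all sign vectors $\sigma=2s-\ind$ and $\tau=2t-\ind$. Now take $\tau$ at random and choose the best $\sigma$ for it. Each row of $E$ has at most $D$ nonzero entries, so the Khintchine and Cauchy--Schwarz inequalities give
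$$
\frac1N\sum_{(i,k)\in\mathcal G}|E_{ik}|\le4\delta\sqrt{2D}\le\frac1{16}.
$$

Call an edge \emph{good} if $|E_{ik}|\le1/4$ for both values of $\gamma$. At least $N/2$ edges are good. For a good edge $e$, the case $\gamma=0$ gives $\min\{p_e,q_e,b_e,p_e+q_e-b_e\}\ge3/4$. The case $\gamma=1$ then forces $b_e-m_e\le1/4$. Therefore
\begin{equation}\label{eq:good}
m_e\ge1/2\quad\text{and}\quad b_e\le2m_e\qquad\text{for good }e .
\end{equation}

\emph{Step 2.} Now fix $s=t=0$, so that $f(y,h)=\phi(\bar y-2h)$. Let $y^0=(1/2,\dots,1/2)$, and define
$$
Z_e(y,h)=\langle r_e,y\rangle-2b_eh,\qquad\calA=\{e:Z_e(y^0,1/8)\ge0\},\qquad\Lambda=\frac1N\sum_{e\in\calA}Z_e .
$$
By \eqref{eq:good}, $\calA$ contains the good edges. The linear function $\Lambda$ is at most $g$, with equality at $(y^0,1/8)$. Hence
$$
\Lambda(y^0,1/4)=2\Lambda(y^0,1/8)-\Lambda(y^0,0)\ge2\big(\tfrac14-\delta\big)-\big(\tfrac12+\delta\big)=-3\delta .
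$$
Let $Y$ be uniform on $\{0,1\}^n$. Adding a constant to a symmetric random variable cannot decrease its mean absolute value, so $\E|Z_e(Y,1/4)|\ge\|r_e\|_2/(2\sqrt2)$. Using $\phi(z)=(z+|z|)/2$, we obtain
$$
-\frac{3\delta}2+\frac1{4\sqrt2\,N}\sum_{e\in\calA}\|r_e\|_2\le\E g(Y,1/4)\le\delta+\E(\bar Y-\tfrac12)_+\le\delta+\frac1{4\sqrt n}\le\frac{3\delta}2 .
$$
Thus $\sum_{e\in\calA}\|r_e\|_2\le17\delta N$, and at least $N/4$ good edges have $\|r_e\|_2\le68\delta$. Each of these has
$$
\|r_e\|_0\ge\frac{m_e^2}{\|r_e\|_2^2}\ge\frac1{(136\,\delta)^2}.
$$
The pruning therefore has at least $cnD/\epsilon^2$ nonzero weights, as required.
\end{proof}

\begin{remark}
The same proof works with $D=1$ at any depth $L\ge2$. Every unit that affects the output then has $a_j\ge1/(5n)$, so $V^*\le\sqrt{5nV}$ by \eqref{eq:peak}. A single matrix must retain $cn/\epsilon^2$ entries, which is at least of order $(V^*)^2/(V\epsilon^2)$. So the bound of Theorem \ref{thm:main} is attained, up to its constant, at every such depth.
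\end{remark}

\begin{remark}
The lower bound concerns prunings, and does not apply to approximants with new links or new signs. We have also not determined the order of the total $T(L,d,\epsilon)$ when $L$ is much larger than $\epsilon^{-2}$.
\end{remark}

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:euler}}

Let $\tilde q_j=\sum_k\tilde q_{jk}$, and define $\widetilde\calD$ like $\calD$ but with the weights $\tilde q$. Since $q$ is Eulerian, $\sum q_{jk}z_j(z_k-z_j)=-\calD(z)$, and likewise for $\tilde q$. So \eqref{eq:euler} with $s=z$ gives $|\widetilde\calD-\calD|\le\epsilon\calD$. Evaluating this at the indicator of a unit gives $|\tilde q_j-a_j|\le\epsilon a_j$. In particular $1/2\le\tilde q_o\le3/2$.

Fix $x$. Write $\tilde z_j-z_j=\gamma_j(\tilde u_j-u_j)$ with $\gamma_j\in[0,1]$, and take $\gamma_i=1$ at the inputs. Working inward from $p_o=1$, define numbers in $[0,1]$ by
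$$
s_j=\gamma_jp_j,\qquad p_k=\frac1{\tilde q_k}\sum_j\tilde q_{jk}s_j .
$$
For a non-input unit, $\tilde q_jp_j(\tilde z_j-z_j)=\sum_k\tilde q_{jk}s_j\big[(\tilde z_k-z_k)+(z_k-u_j)\big]$. Summed over all non-input units, the terms in $\tilde z-z$ telescope. Since also $\sum_kq_{jk}(z_k-u_j)=0$, we get
\begin{equation}\label{eq:dual}
\tilde q_o(\tilde z_o-z_o)=\sum_{\text{links}}(\tilde q_{jk}-q_{jk})s_j(z_k-z_j)+\sum_{j\notin\calU_L}(\tilde q_j-a_j)s_j(z_j-u_j).
\end{equation}

Each $z_j$ lies between $0$ and $u_j$, so $|z_j-u_j|\le\sum_ka_{k|j}|z_k|-|z_j|$. By telescoping, the second sum in \eqref{eq:dual} is at most $\epsilon$ in absolute value. Including the return arcs in the first sum changes it by at most $2\epsilon$, after which \eqref{eq:euler} applies. It remains to bound $\calD(z)$ and $\calD(s)$.

As $u_jz_j\ge z_j^2$, we have $\sum_ka_{k|j}(z_k-z_j)^2\le\sum_ka_{k|j}z_k^2-z_j^2$. So the links contribute at most $1$ to $2\calD(z)$. The return arcs contribute at most $4$, and hence $\calD(z)\le5/2$.

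Similarly, for $k\ne o$, the inequality $p_ks_k\ge s_k^2$ gives $\sum_j\tilde q_{jk}(s_j-s_k)^2\le\sum_j\tilde q_{jk}s_j^2-\tilde q_ks_k^2$. So the links contribute at most $\tilde q_o$ to $2\widetilde\calD(s)$, and so do the return arcs. Hence $\calD(s)\le2\widetilde\calD(s)\le3$.

Altogether, $|\tilde z_o-z_o|\le2\epsilon\big(3+\sqrt{15/2}\big)\le12\epsilon$. \qed

\begin{thebibliography}{99}

\bibitem{APPSV} A.~Ahmadinejad, J.~Peebles, E.~Pyne, A.~Sidford, and S.~Vadhan. Singular value approximation and sparsifying random walks on directed graphs. arXiv:2301.13541, 2023.

\bibitem{Anand} E.~Anand. Optimal-size directed singular-value sparsifiers in nearly linear time. arXiv:2611.14342, 2026.

\bibitem{Arora} S.~Arora, R.~Ge, B.~Neyshabur, and Y.~Zhang. Stronger generalization bounds for deep nets via a compression approach. In \emph{ICML}, 2018.

\bibitem{BK18} A.~R. Barron and J.~M. Klusowski. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090, 2018.

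\bibitem{BK19} A.~R. Barron and J.~M. Klusowski. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800, 2019.

\bibitem{Baykal} C.~Baykal, L.~Liebenwein, I.~Gilitschenski, D.~Feldman, and D.~Rus. Data-dependent coresets for compressing neural networks with applications to generalization bounds. In \emph{ICLR}, 2019.

\bibitem{Cohen} M.~B. Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~B. Rao, A.~Sidford, and A.~Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. In \emph{STOC}, 2017.

\bibitem{EW} W.~E and S.~Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623, 2020.

\bibitem{GT} A.~Gittens and J.~A. Tropp. Error bounds for random matrix approximation schemes. arXiv:0911.4108, 2009.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

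\bibitem{PSZZ} R.~Peng, S.~Sachdeva, P.~Zhang, and Y.~Zhao. Nested effective resistance partitions and Eulerian sparsification. arXiv:2612.03239, 2026.

\bibitem{Shamir} O.~Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

\bibitem{Szarek} S.~J. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Mathematica}, 58:197--208, 1976.

\bibitem{Theisen} R.~Theisen, J.~M. Klusowski, H.~Wang, N.~S. Keskar, C.~Xiong, and R.~Socher. Global capacity measures for deep ReLU networks via path sampling. arXiv:1910.10245, 2019.

\bibitem{VYS} G.~Vardi, G.~Yehudai, and O.~Shamir. Width is less important than depth in ReLU neural networks. In \emph{COLT}, 2022.

\bibitem{WWZ} H.-Y. Wang, M.~Wang, and L.~Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.

\end{thebibliography}

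\end{document}
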